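\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\Sc}{\mathbb S}
\newcommand{\Sh}{\widehat{\mathbb S}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pb}{\bar{\rm p}}
\newcommand{\ub}{\bar{\rm u}}
\newcommand{\pa}{{\rm p}_\alpha}
\newcommand{\ua}{{\rm u}_\alpha}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}

\title{Best-case spectral bounds for active-set preconditioning\\ of Poisson control with $\rm L^1$-sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton systems in sparse PDE-constrained optimization are often preconditioned with a factorized approximation of the active-set Schur complement. We determine how good this approximation can be at best. Consider the finite difference Poisson problem on $(0,1)^d$, $d=2,3$, with mesh size $h$ and Tikhonov parameter $\alpha\le1$, and let $\ell=\max\{\alpha^{1/4},h\}$. Every inactive set $\I$ at a fixed distance from the boundary gives a condition number of order at least $\min\{|\I|/\alpha,\ell^{-1}\}$, where $|\I|$ is its volume. The sparsity term enforces such a distance. No regularity of $\I$ is needed, and no choice of nonnegative weights on $\I$ avoids the bound. For the standard weights and $|\I|$ bounded below, the $j$th largest eigenvalue has order at least $1+\ell^{-1}j^{-1/(d-1)}$, and a ball attains this order for all $j$. For fixed data, finite control bounds and sufficiently fine meshes, the approximation can therefore be robust at the solution as $\alpha\to0$ only if the limit control is bang-off-bang. It is robust under the usual measure condition on the limit adjoint.
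\end{abstract}

\section{Introduction}
An $\rm L^1$-term in the cost of an optimal control problem produces controls that vanish on part of the domain \cite{Sta09}. Semismooth Newton methods handle this term, together with box constraints, by splitting the unknowns into an active set and an inactive set $\I$. Most of the work goes into saddle point systems that depend on this splitting.

Porcelli, Simoncini and Stoll \cite{PSS} proposed four preconditioners for these systems. For the finite difference Laplacian $L$, all four rest on the approximation
\begin{equation}\label{eq:S}
\Sc=\alpha L^2+\Pi_\I\ \approx\ \Sh=(\sqrt\alpha L+\Pi_\I)^2 ,
\end{equation}
where $\Pi_\I$ is the diagonal projector onto $\I$. The idea is the matching strategy of Pearson and Wathen \cite{PW12}, which places the spectrum of $\Sh^{-1}\Sc$ in $[\frac12,1]$ if no index is active. It was adapted to inequality constraints in \cite{PSW14,PST15}, and to interior point methods for sparse control in \cite{PPS20}. For general $\I$, the analysis in \cite[Section 4]{PSS} encloses the spectrum in
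\begin{equation}\label{eq:zeta}
[\tfrac12,\ \zeta^2+(1+\zeta)^2],\qquad \zeta=\|(\sqrt\alpha L+\Pi_\I)^{-1}\sqrt\alpha L\|,
\end{equation}
and shows that $\zeta$ stays bounded as $\alpha\to0$ when the mesh and $\I$ are fixed.

The closest other work is that of Schiela and Ulbrich \cite{SU14}. For a preconditioner of the same type in function space they give upper bounds that grow like fractional powers of $1/\alpha$, with a better exponent for regular active sets. Haaf and Herzog \cite{HH26} recently obtained a bound of order $\alpha^{-1/2}$ for a related block preconditioner. For the clamped plate, Braess and Peisker \cite{BP86} found that preconditioning by a squared Laplacian loses a factor $h^{-1}$. These results suggest that some inactive sets are unfavorable. However, the inactive set is selected by the optimization problem. It changes with $\alpha$ and may be very irregular, so a bad example does not tell us what happens for given data. This calls for a lower bound that holds for all sets, and we are not aware of one in the literature.

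This paper makes three contributions. We first prove such a bound for all sets that keep a fixed distance from the boundary, as they do when the $\rm L^1$-term is present. The bound survives any nonnegative reweighting of $\Pi_\I$ in $\Sh$. We then determine the smallest possible order of every eigenvalue of $\Sh^{-1}\Sc$ when, in addition, the volume of $\I$ is bounded below. Finally we apply these estimates at the solution of the control problem. If the box constraints are not active and the control is not close to zero, the condition number has order at least $\min\{\alpha^{-1/4},h^{-1}\}$. With finite bounds and on fine meshes, it has order at least $\alpha^{-1/4}$ whenever the limit control is not bang-off-bang. Fixed data attain this rate, and other fixed data attain the largest possible rate $\alpha^{-1/2}$. All results concern spectra; we do not prove lower bounds on Krylov iteration counts.

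Section~\ref{sec:model} states the model problem. Section~\ref{sec:lattice} develops the main tool, a gradient estimate for lattice Schr\"odinger operators with rough potentials. The spectral bounds are proved in Section~\ref{sec:spec} and applied to optimal controls in Section~\ref{sec:data}.

\subsection*{Notation}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $\Omega_h$ be the set of the $n$ interior nodes of the uniform grid of width $h$. Grid functions are extended by zero. We write $(f,g)=h^d\sum fg$, $\|f\|^2=(f,f)$ and $\|f\|_1=h^d\sum|f|$. A set $X$ of nodes has cardinality $\#X$ and volume $|X|=h^d\#X$. Throughout,
\[
0<\alpha\le1,\qquad \ell=\max\{\alpha^{1/4},h\}.
\]
The positive constants $c,C$ may change from line to line. They never depend on $\alpha$ or $h$.

\section{Model problem}\label{sec:model}
We use the discretization of the Poisson experiments in \cite{PSS}. Thus $L$ is the $(2d+1)$-point approximation of $-\Delta$ with Dirichlet conditions, and the mass matrices are identities. Given $\beta>0$ and constants $-\infty\le a<0<b\le\infty$, the problem is
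\begin{equation}\label{eq:pb}
\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2+\beta\|u\|_1
\quad\text{subject to}\quad Ly=u,\quad a\le u\le b .
\end{equation}
Its solution is characterized by \cite{Sta09}
\begin{equation}\label{eq:kkt}
Ly=u,\qquad Lp=y_d-y,\qquad u=\phi(p),
\end{equation}
where $\phi(s)$ is the projection of $\alpha^{-1}\operatorname{sign}(s)(|s|-\beta)_+$ onto $[a,b]$. With the complementarity parameter $1/\alpha$ used in \cite{PSS}, the inactive set of an adjoint $p$ is
\[
\I=\{\beta<p\le\beta+\alpha b\}\cup\{-\beta+\alpha a\le p<-\beta\}.
\]

The normalized eigenvectors of $L$ are uniformly bounded products of sines, and the eigenvalue with frequency $\xi\in\mathbb N^d$ is at least $4|\xi|^2$. Since $\sum|\xi|^{1/2-4}<\infty$, expansion in this basis and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:emb}
\|f\|_\infty\le C\|Lf\|,\qquad |f(x)-f(x')|\le C|x-x'|^{1/4}\|Lf\| ,
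\end{equation}
where $x,x'$ may also be boundary nodes. We call $\I$ \emph{$\rho$-interior} if $\dist(\I,\partial\Omega)\ge\rho$.

\begin{proposition}\label{prop:int}
If $\|Lp\|\le B$, the inactive set of $p$ is $\rho$-interior with $\rho=c(\beta/B)^4$. At the solution of \eqref{eq:pb} one may take $B=\|y_d\|$.
\end{proposition}
\begin{proof}
We have $|p|>\beta$ on $\I$ and $p=0$ on the boundary, so \eqref{eq:emb} gives the first claim. Comparing the optimal cost with that of $u=0$ gives $\|y-y_d\|\le\|y_d\|$.
\end{proof}

For finite bounds, the proposition also covers all iterates of the line-search Newton method in \cite{PSS}, run with exact solves from a feasible start. Indeed $\|u_k-\phi(p_k)\|$ decreases, so $B=\|y_d\|+\|u_0\|+2\max\{-a,b\}$ is valid at every step.

Let $\lambda_1\ge\dots\ge\lambda_n\ge\frac12$ be the eigenvalues of $\Sh^{-1}\Sc$, and set
\[
H=L+\alpha^{-1/2}\Pi_\I,\qquad T=\alpha^{-1/2}\Pi_\I H^{-1}.
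\]
The $\lambda_j$ are the eigenvalues of the quadratic form $\|f-Tf\|^2+\|Tf\|^2$. In terms of the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $T$, we thus have
\begin{equation}\label{eq:sv}
\sigma_j^2\le\lambda_j\le2+3\sigma_j^2 .
\end{equation}

\section{A gradient estimate on the lattice}\label{sec:lattice}
Near a smooth interface, a solution of $Hf=1$ has size $\alpha^{1/4}$ in a layer of width $\alpha^{1/4}$ inside $\I$. This layer suggests $\sigma_1^2\approx\alpha^{-1/4}$. An arbitrary set need not have an interface, and we replace the layer by an estimate for the third power of the gradient. We work with a shifted version of the landscape function of Filoche and Mayboroda \cite{FM12}. Using subharmonic functions of the gradient to bound a flux from below is an idea from potential theory; see \cite{JW88,AM20}.

In this section we use the unit lattice $\mathbb Z^d$, and constants depend only on $d$ unless indicated. Let
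\[
Af(x)=\sum_{|e|=1}\bigl(f(x)-f(x+e)\bigr),\qquad \nabla f(x)=\bigl(f(x+e)-f(x)\bigr)_{|e|=1}\in\mathbb R^{2d},
\]
so that
\begin{equation}\label{eq:prod}
A(f_1f_2)=f_1Af_2+f_2Af_1-\nabla f_1\cdot\nabla f_2 .
\end{equation}
We write $Q_R(x)=\{x':|x'-x|_\infty\le R\}$, and omit the center for concentric cubes. A \emph{cutoff for $Q_R$} is a function $0\le\chi\le1$ that equals one on $Q_R$, vanishes outside $Q_{2R-1}$, and satisfies $|\nabla\chi|\le C/R$ and $|A\chi|\le C/R^2$.

Fix a finitely supported potential $V\ge0$ and an integer $r\ge1$. Define
\[
w=1-(A+V+r^{-2})^{-1}V,\qquad \nu=Vw .
\]
Then $(A+V+r^{-2})w=r^{-2}$, the maximum principle gives $0<w\le1$, and $1-w$ is summable. Moreover,
\begin{equation}\label{eq:w}
Aw+\nu=r^{-2}(1-w).
\end{equation}

\begin{lemma}\label{lem:cacc}
i) For $R\ge r$ we have $\sum_{Q_R}(\nu+|\nabla w|^2)\le CR^dr^{-2}$.

ii) Let $\kappa\ge1$, and let $0\le\chi\le1$ be supported in a cube $Q_{\kappa r}$, with $|\nabla\chi|\le\kappa/r$ and $|A\chi|\le\kappa/r^2$. Then $\sum|(A+V)(\chi w)|^2\le C(\kappa)r^{d-4}$.
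\end{lemma}
\begin{proof}
By \eqref{eq:prod} and \eqref{eq:w}, $\nu\le r^{-2}-Aw$ and $|\nabla w|^2\le2r^{-2}-A(w^2)$. Multiplying by a cutoff for $Q_R$ and summing by parts gives i). Part ii) follows from i) and
\[
(A+V)(\chi w)=r^{-2}\chi(1-w)+wA\chi-\nabla\chi\cdot\nabla w.\qedhere
\]
\end{proof}

Let $c_0\le\frac15$ be a small constant, to be fixed in the next proof. An integer $k$ with $1\le k\le c_0r$ is \emph{admissible} if
\[
k=1\qquad\text{or}\qquad k^{4-d}\sum_{Q_k(x)}V^2\le c_0\ \text{ for all }x .
\]
We use the discrete Harnack inequality \cite[Section 6.3]{LL10}: if $f\ge0$ and $Af=0$ on $Q_{2j}(x)$, then $\max_{Q_j(x)}f\le Cf(x)$.

\begin{lemma}\label{lem:har}
If $k$ is admissible, then $w^*(x):=\max_{Q_{2k+1}(x)}w\le Cw(x)+C\sum_{Q_3(x)}\nu$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:w} gives $w(x+e)\le2d\,w(x)+\nu(x)$ for $|e|=1$. Iterating this along paths in $Q_3(x)$ settles the case $k=1$.

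Let $k\ge2$ and put $\Gamma_j=\sup\{w(x')/w(x):x\in\mathbb Z^d,\ x'\in Q_j(x)\}$. Now $V\le1$, so $\Gamma_1\le(2d+1)^d$. For $2\le j\le k$, let $A_Q$ be the Dirichlet restriction of $A$ to $Q=Q_{2j}(x)$. On $Q$ write $w=w_1+w_2-w_3$, where $w_1\ge0$ is harmonic with boundary values $w$, and
\[
w_2=r^{-2}A_Q^{-1}1,\qquad w_3=A_Q^{-1}\bigl((V+r^{-2})w\bigr)\ge0 .
\]
Comparison with quadratic polynomials gives $\max_Qw_2\le Cw_2(x)$. The first inequality in \eqref{eq:emb}, rescaled to $Q$, gives
\[
w_3(x)\le Cj^{2-d/2}\Bigl(\sum_Q(V+r^{-2})^2\Bigr)^{1/2}\max_Qw\le C\sqrt{c_0}\,\max_Qw .
\]
Applying the Harnack inequality to $w_1$, we get $\max_{Q_j(x)}w\le C(w(x)+w_3(x))$. Hence
\[
\Gamma_j\le C_*+C\sqrt{c_0}\,\Gamma_{\lceil j/2\rceil}^4 ,
\]
where we may take $C_*\ge(2d+1)^d$. For $c_0$ small, induction yields $\Gamma_k\le2C_*$. Thus $w^*\le(2C_*)^3w$.
\end{proof}

From now on $k$ is admissible. Let $\eta$ be the uniform probability distribution on $Q_k(0)$, so that $\sum|\nabla\eta|\le C/k$. Define
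\[
W=\eta*w,\quad Y=1-W,\quad N=\eta*\nu,\quad g=|\nabla W|,\qquad
\E(X)=\sum_X(\nu w+k^2\nu^2).
\]
Averaging \eqref{eq:w} gives
\begin{equation}\label{eq:Y}
(A+r^{-2})Y=N .
\end{equation}
The following is the central estimate.

\begin{proposition}\label{prop:key}
For $R\ge r$,
\[
\sum_{Q_R}NW\le C\,\E(Q_{3R}),\qquad
\sum_{Q_R}g^3\le\frac Ck\,\E(Q_{3R})+CrR^{d-4}.
\]
\end{proposition}
\begin{proof}
We have $W\le w^*(x)$ on $Q_{k+1}(x)$ and $g\le Cw^*(x)/k$ on $Q_k(x)$. Writing out the convolutions in $N$ and $\nabla N$ and using Lemma~\ref{lem:har}, we obtain
\begin{equation}\label{eq:conv}
\sum_{Q_{2R}}\bigl(NW+kNg+kW|\nabla N|\bigr)\le C\sum_{Q_{2R+k+1}}\nu w^*\le C\,\E(Q_{3R}).
\end{equation}
This contains the first claim.

Differencing \eqref{eq:Y} gives $(2d+r^{-2})\nabla Y(x)=\sum_e\nabla Y(x+e)+\nabla N(x)$. By the triangle inequality,
\begin{equation}\label{eq:kato}
(A+r^{-2})g\le|\nabla N| .
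\end{equation}
On the other hand, \eqref{eq:prod} and \eqref{eq:Y} give
\[
(A+r^{-2})(1-Y^2)=g^2+r^{-2}(1+Y^2)-2YN\ge g^2+r^{-2}-2N .
\]
Let $\chi$ be a cutoff for $Q_R$ and put $\psi=\chi^4(1-Y^2)$, so that $0\le\psi\le2W$. We have
\[
|A\chi^4|\le C(\chi^2R^{-2}+R^{-4}),\quad |\nabla\chi^4|\le C(\chi^3R^{-1}+R^{-4}),\quad |\nabla Y^2|\le2g\le C .
\]
By Young's inequality, the two terms of $A\psi$ that contain differences of $\chi^4$ are bounded in modulus by
\[
C(\chi^3gR^{-1}+\chi^2R^{-2}+R^{-4})\le\tfrac12\chi^4g^2+\chi^4r^{-2}+Cr^2R^{-4}.
\]
They vanish outside $Q_{2R}$. Therefore
\[
(A+r^{-2})\psi\ge\tfrac12\chi^4g^2-2\chi^4N-Cr^2R^{-4}\one_{Q_{2R}} .
\]
We multiply by $g$, sum by parts and use \eqref{eq:kato} to find
\[
\tfrac12\sum\chi^4g^3\le2\sum_{Q_{2R}}\bigl(Ng+W|\nabla N|\bigr)+Cr^2R^{-4}\sum_{Q_{2R}}g .
\]
The first sum on the right is controlled by \eqref{eq:conv}. Since $g\le\eta*|\nabla w|$, Lemma~\ref{lem:cacc} and the Cauchy--Schwarz inequality bound the last sum by $CR^d/r$.
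\end{proof}

We draw two consequences. The first says that if $w$ drops at even one node, then $\E$ is at least as large as for a smooth interface.

\begin{proposition}\label{prop:glob}
If $V$ is supported in a cube $Q_r$ and $\min w<\frac12$, then $\E(\mathbb Z^d)\ge ckr^{d-3}$.
\end{proposition}
\begin{proof}
Let $m=\sum\nu=\sum N$. The Fourier symbol of $A$ is at least $c|\xi|^2$ on $[-\pi,\pi]^d$, and $|\hat\nu|\le m$. Splitting the Fourier integral for $1-w=(A+r^{-2})^{-1}\nu$ at $|\xi|=1/k$ gives
\[
\tfrac12<\max(1-w)\le C\,\frac{m\,r^{3-d}}k+Ck^{2-d/2}\Bigl(\sum\nu^2\Bigr)^{1/2}.
\]
For $d=2$ we used $|\xi|^2+r^{-2}\ge2|\xi|/r$. If the second term is at least $\frac14$, then $k^2\sum\nu^2\ge ck^{d-2}\ge ckr^{d-3}$ and we are done. We may therefore assume $m\ge ckr^{d-3}$. If $\sum NW\ge m/4$, the claim follows from Proposition~\ref{prop:key}.

It remains to treat the case $\sum NW<m/4$. Let
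\[
X=\{Y>\tfrac12\},\qquad Z=(Y-\tfrac12)_+,\qquad \gamma=r^{1-d/3}\Bigl(\sum g^3\Bigr)^{1/3}.
\]
Since $Z\ge\frac12-W$, testing \eqref{eq:Y} with $Z$ yields
\begin{equation}\label{eq:Z}
\frac m4\le\sum NZ\le\sum_Xg^2+r^{-2}\sum Z .
\end{equation}
We need two bounds on $\#X$. Summing \eqref{eq:Y} and using Lemma~\ref{lem:cacc} gives $\#X\le2r^2m\le Cr^d$. The discrete Sobolev inequality, in its Gagliardo--Nirenberg form if $d=2$, gives
\[
(\#X)^{1/3}\le4\Bigl(\sum Y^6\Bigr)^{1/3}\le Cr^{2-2d/3}\sum Y(A+r^{-2})Y\le Cr^{2-2d/3}m .
\]
By H\"older's inequality, the second bound implies $\sum_Xg^2\le Cm\gamma^2$. The $\ell^1$ Sobolev inequality and the first bound imply
\[
r^{-2}\sum Z\le Cr^{-2}(\#X)^{1/d}\sum_Xg
\le C\,(r^{-2}\#X)\,(\#X)^{1/d-1/3}\Bigl(\sum g^3\Bigr)^{1/3}\le Cm\gamma .
\]
Thus $m$ cancels in \eqref{eq:Z}, and $\gamma\ge c$. Letting $R\to\infty$ in Proposition~\ref{prop:key} completes the proof.
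\end{proof}

The second consequence is local. Let $\bar Y(x)$ be the mean of $Y$ over $Q_r(x)$.

\begin{proposition}\label{prop:loc}
For each $\vartheta\in(0,1]$ there are an integer $\kappa\ge2$ and $c>0$, depending only on $d$ and $\vartheta$, such that
\[
\vartheta/8\le\bar Y(x)\le1/4\quad\Longrightarrow\quad \E(Q_{3\kappa r}(x))\ge ckr^{d-3}.
\]
\end{proposition}
\begin{proof}
Put $\bar W=1-\bar Y(x)$ and $G=r^{2-d}\sum_{Q_{2r}}g^2$. The Poincar\'e inequality gives $\sum_{Q_{2r}}(W-\bar W)^2\le Cr^dG$. In particular, the mean of $WY$ over $Q_r$ is at least $3\vartheta/32-CG$. By \eqref{eq:prod} and \eqref{eq:Y},
\[
2r^{-2}WY=A(W^2-\bar W^2)+g^2+2NW .
\]
Testing with a cutoff for $Q_r$, we obtain
\[
\vartheta\le C(\sqrt G+G)+Cr^{2-d}\sum_{Q_{2r}}NW .
\]
If the last term is at least $\vartheta/2$, Proposition~\ref{prop:key} gives $\E(Q_{6r})\ge cr^{d-2}\ge ckr^{d-3}$. Otherwise $G\ge c$, and H\"older's inequality gives $\sum_{Q_{2r}}g^3\ge cr^{d-3}$. We then apply Proposition~\ref{prop:key} with $R=\kappa r$. Its remainder $C\kappa^{d-4}r^{d-3}$ is absorbed when $\kappa$ is large.
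\end{proof}

\section{Spectrum of the preconditioned matrices}\label{sec:spec}
\subsection{Lower bounds}
One may try to improve \eqref{eq:S} by tuning the weights on the inactive set. We therefore consider $\Sh_D=(\sqrt\alpha L+D)^2$, where $D\ge0$ is diagonal and vanishes outside $\I$. It may depend on $\alpha$, $h$ and $\I$ in any way. By $\cond$ we mean the ratio of the extreme eigenvalues.

\begin{theorem}\label{thm:main}
For each $\rho>0$ there is $c=c(d,\rho)>0$ such that, for every $\rho$-interior set $\I$ and every such $D$,
\[
\cond(\Sh_D^{-1}\Sc)\ge c\,\min\{|\I|/\alpha,\ \ell^{-1}\}.
\]
In particular, $\lambda_1\ge\frac c2\min\{|\I|/\alpha,\ell^{-1}\}$.
\end{theorem}
\begin{proof}
A condition number is at least one, so we may assume that $\ell$ is small in terms of $\rho$. Rescale the grid to the unit lattice and set
\begin{equation}\label{eq:scal}
t=h^2/\sqrt\alpha,\qquad V=tD,\qquad q=\ell/h=\max\{t^{-1/2},1\}.
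\end{equation}
The extreme eigenvalues $\lambda_-\le\lambda_+$ of $\Sh_D^{-1}\Sc$ are the extrema of
\begin{equation}\label{eq:ray}
\frac{\sum(Af)^2+t^2\sum_\I f^2}{\sum((A+V)f)^2},
\end{equation}
with sums over the interior nodes. A unit vector at a node outside $\I$ shows that $\lambda_-\le1\le\lambda_+$.

Take $r=1/h$ and $k=\lceil c_1\lambda_-q\rceil$, with $c_1$ small. We check that $k$ is admissible. We have $k\le2q\le c_0r$ because $\ell$ is small. If $k\ge2$, then $q=t^{-1/2}$ and $k\le2c_1\lambda_-q$. Suppose that $Q_k(x)$ meets $\I$, and let $\chi$ be a cutoff for $Q_{\lceil q\rceil}(x)$. It vanishes near the boundary, and for $f=\chi$ the numerator of \eqref{eq:ray} is at most $Cq^{d-4}$. Hence
\[
\sum_{Q_k(x)}V^2\le2\sum((A+V)\chi)^2+2\sum(A\chi)^2\le Cq^{d-4}/\lambda_- .
\]
Since $4-d\ge1$, we get $k^{4-d}\sum_{Q_k(x)}V^2\le Cc_1\le c_0$.

Now let $f=\chi w$, where $0\le\chi\le1$ comes from a fixed smooth function with compact support in $\Omega$ that equals one at distance at least $\rho$ from $\partial\Omega$. By Lemma~\ref{lem:cacc}, the denominator of \eqref{eq:ray} is at most $Cr^{d-4}$. Since $\nu=(A+V)f-Af$, it follows that
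\begin{equation}\label{eq:up}
t^2\sum_\I w^2+\sum\nu^2\le C\lambda_+r^{d-4}.
\end{equation}
If $w\ge\frac12$ everywhere, then $\lambda_+\ge ct^2r^{4-d}\#\I=c|\I|/\alpha$. Otherwise Proposition~\ref{prop:glob}, the inequality $2t\nu w\le\nu^2+t^2w^2$ and \eqref{eq:up} give
\[
ckr^{d-3}\le\E(\mathbb Z^d)\le C(t^{-1}+k^2)\lambda_+r^{d-4}\le Cq^2\lambda_+r^{d-4}.
\]
Thus $\lambda_+\ge ckr/q^2\ge c\lambda_-/\ell$. The last assertion follows from $\lambda_n\ge\frac12$.
\end{proof}

If $\alpha\le h^4$, every nonempty set has $|\I|/\alpha\ge h^{-1}$. The $\alpha$-independent bound obtained from \eqref{eq:zeta} is therefore at least $c/h$ for \emph{every} nonempty $\rho$-interior set.

A single large eigenvalue does little harm to a Krylov method. The next result shows that a set of positive volume always produces many.

\begin{theorem}\label{thm:count}
For $\rho>0$ and $\vartheta\in(0,1]$ there is $c=c(d,\rho,\vartheta)>0$ such that every $\rho$-interior set with $|\I|\ge\vartheta$ satisfies
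\[
\lambda_j\ge c\bigl(1+\ell^{-1}j^{-1/(d-1)}\bigr),\qquad j=1,\dots,n .
\]
\end{theorem}
\begin{proof}
We use \eqref{eq:scal} with $D=\Pi_\I$, and take $k=\lceil c_1q\rceil$ with $c_1$ small. Let $r$ be an integer with
\begin{equation}\label{eq:range}
C_2\ell\le rh\le c_2 ,
\end{equation}
where $C_2$ is large and $c_2$ is small in terms of $d,\rho,\vartheta$. Since $V\le t$, the integer $k$ is admissible. Also $t^{-1}\le Ck^2$, so $\E(X)\le Ck^2\sum_X\nu^2$.

We first locate many nodes to which Proposition~\ref{prop:loc} applies. For $x_0\notin\I$, the function $(|x-x_0|^2+2dr^2)/\dist(x_0,\I)^2$ is a supersolution of $A+r^{-2}$ and is at least one on $\I$. The maximum principle gives $1-w(x_0)\le2dr^2/\dist(x_0,\I)^2$. Consequently,
\begin{equation}\label{eq:far}
\bar Y(x)<\vartheta/8\quad\text{if }\dist(x,\I)\ge C(\vartheta)\,r .
\end{equation}

Let $\mu(x)$ be the fraction of $Q_r(x)$ that lies in $\I$. Lemma~\ref{lem:cacc} gives $\sum_{\I\cap Q_r(x)}w\le Cr^{d-2}/t\le Ck^2r^{d-2}$. The means of $Y$ and $1-w$ over $Q_r(x)$ differ by at most $Ck/r$. Hence $\bar Y\ge\mu-Ck/r$, and $\bar Y\ge\vartheta/4$ wherever $\mu\ge\vartheta/2$. The function $\mu\le1$ is supported on interior nodes and has sum $\#\I$. Therefore $\mu\ge\vartheta/2$ on at least $\frac\vartheta2h^{-d}$ nodes. These nodes occupy at least $\frac\vartheta2h^{1-d}$ grid lines parallel to the first axis.

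On each such line, $\bar Y$ starts below $\vartheta/8$ by \eqref{eq:far}, reaches $\vartheta/4$, and changes by at most $1/r$ per step. So the line contains a node with $\vartheta/8\le\bar Y\le\vartheta/4$. Let $\kappa$ be as in Proposition~\ref{prop:loc}. Taking one such node per line and thinning greedily, we obtain nodes $x_1,\dots,x_J$ with
\[
J\ge c_3(rh)^{1-d},\qquad |x_i-x_{i'}|_\infty>12\kappa r\quad(i\ne i').
\]

Let $f_i=\chi_iw$, where $\chi_i$ is a cutoff for $Q_{3\kappa r}(x_i)$. By \eqref{eq:far} each $x_i$ is within $Cr$ of $\I$, so $f_i$ vanishes near the boundary. Proposition~\ref{prop:loc} and Lemma~\ref{lem:cacc} give
\[
\sum(Vf_i)^2\ge cr^{d-3}/k,\qquad \sum((A+V)f_i)^2\le Cr^{d-4}.
\]
The vectors $Vf_i$ have disjoint supports, and so do the vectors $(A+V)f_i$. Thus \eqref{eq:ray} is at least $cr/k$ on a space of dimension $J$, and $\lambda_J\ge c\,rh/\ell$.

Given $j$, let $\tau=\min\{c_2,(c_3/j)^{1/(d-1)}\}$. If $\tau\ge2C_2\ell$, then $r=\lfloor\tau/h\rfloor$ satisfies \eqref{eq:range} and gives $J\ge j$, so $\lambda_j\ge c\ell^{-1}j^{-1/(d-1)}$. Otherwise $\ell^{-1}j^{-1/(d-1)}\le C$. In both cases the claim follows with the help of $\lambda_j\ge\frac12$.
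\end{proof}

\subsection{Upper bounds}
We now show that the lower bounds cannot be raised. The estimate by $\alpha^{-1/2}$ in the next proposition, and the case $j=1$ of Theorem~\ref{thm:ball}, are discrete counterparts of the type of bound given in \cite{SU14}.

\begin{proposition}\label{prop:upper}
Every set $\I$ satisfies $\sigma_1^2\le C\min\{|\I|/\alpha,\ \ell^{-2}\}$, with $C=C(d)$.
\end{proposition}
\begin{proof}
Let $z=H^{-1}f$. The maximum principle and \eqref{eq:emb} give $|z|\le L^{-1}|f|\le C\|f\|$, which proves the first bound. Moreover, $(z,Lz)+\alpha^{-1/2}\|\Pi_\I z\|^2=(f,z)\le\|f\|^2$. Hence $\|Tf\|^2\le\alpha^{-1/2}\|f\|^2$ and $\|f-Tf\|^2=\|Lz\|^2\le4dh^{-2}\|f\|^2$.
\end{proof}

Together with Theorem~\ref{thm:main} and \eqref{eq:sv}, this gives a criterion in which the shape of $\I$ plays no role.

\begin{corollary}\label{cor:iff}
Fix $\rho>0$. Along a sequence of problems with $\alpha\to0$, $h\to0$ and $\rho$-interior inactive sets, $\cond(\Sh^{-1}\Sc)$ is bounded if and only if $|\I|=O(\alpha)$.
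\end{corollary}

Let $K$ be the closed ball of radius $\frac14$ about the center $x_c$ of $\Omega$.

\begin{theorem}\label{thm:ball}
If $K\cap\Omega_h\subset\I\subset\{x:\dist(x,K)\le\ell\}$, then $\lambda_j\le C(1+\ell^{-1}j^{-1/(d-1)})$ for all $j$, with $C=C(d)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper} we may assume that $\ell$ is small. Let $s$ be a smooth function on $\bar\Omega$ that is negative inside $K$ and equals $16-|x-x_c|^{-2}$ outside $K$. Let $C_1$ be its Lipschitz constant, and put $\nabla_h=h^{-1}\nabla$. At nodes outside $K$ we have $s\ge c\dist(\cdot,K)$, $|\nabla_hs|\ge1$ and $Ls\ge0$. In this barrier argument, difference operators act on the actual boundary values; discarding nonnegative boundary values preserves supersolutions.

Fix $\tau\in[\ell,1]$ and let $X=\{s\le3C_1\tau\}$. We claim that
\begin{equation}\label{eq:near}
\|T\Pi_X\|^2\le C\tau/\ell .
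\end{equation}
Choose $\Phi\in C^2(\mathbb R)$ with $\Phi(s)=\tau s+\tau^2(1-e^{-s/\tau})$ for $s\ge-C_1\ell$, constant for $s\le-2C_1\ell$, and with $|\Phi'|\le C\tau$ and $|\Phi''|\le C\tau/\ell$. For $C_2$ large, $\Psi=\Phi(s)+C_2\tau\ell$ is nonnegative. At nodes outside $K$, Taylor's formula for $\Phi$ gives $H\Psi\ge L\Psi\ge ce^{-s/\tau}$. At nodes in $K$ we have $|L\Psi|\le C\tau/\ell$ and $\alpha^{-1/2}\ge\ell^{-2}$, so $H\Psi\ge1$ for $C_2$ large.

Hence $z=H^{-1}\one_X\le C\Psi$, and $z\le C\tau\ell$ within distance $2\ell$ of $K$. If $\ell=\alpha^{1/4}$, this gives $T\one_X\le C\tau/\ell$. If $\ell=h$, the same bound follows from $T\one_X=\Pi_\I(\one_X-Lz)$. The matrix $T$ is nonnegative, and its column sums are at most one because $H\one\ge\alpha^{-1/2}\one_\I$. The Schur test proves \eqref{eq:near}. For $\tau=1$ the set $X$ contains all nodes, so $\sigma_1^2\le C/\ell$.

Next let $\omega=(\tau+\dist(\cdot,\partial K))^{-1}$ and let $\theta>0$ be small. Subdivide $\Omega$ dyadically into half-open cubes until each has side at most $\theta/\sup\omega$, the supremum being taken over the cube. The number of cubes is at most $C\theta^{-d}\int_\Omega\omega^d\le C\theta^{-d}\tau^{1-d}$. Let $f$ have zero sum on each cube. The Poincar\'e inequality gives
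\[
\|\omega^2f\|\le C\theta\|\omega\nabla_hf\| .
\]
The identity $(\omega f,L(\omega f))=(Lf,\omega^2f)+h^{d-2}\sum_{\{x,x'\}}f(x)f(x')(\omega(x)-\omega(x'))^2$, in which the sum runs over grid edges, and the bound $|\nabla_h\omega|\le C\omega^2$ give
\[
\|\omega\nabla_hf\|^2\le C\|Hf\|\,\|\omega^2f\|+C\|\omega^2f\|^2 .
\]
Fixing $\theta$ small, we conclude that $\|\omega^2f\|+\|\omega\nabla_hf\|\le C\|Hf\|$.

Let $\chi$ be a fixed smooth function of $s/(C_1\tau)$ that equals one for $s\le C_1\tau$ and zero for $s\ge2C_1\tau$. Then $\chi=1$ on $\I$, the vector $H(\chi f)$ is supported in $X$, and $\|H(\chi f)\|\le C\|Hf\|$ by the product rule. From \eqref{eq:near},
\[
\|THf\|^2=\|TH(\chi f)\|^2\le C(\tau/\ell)\|Hf\|^2 .
\]
This holds on a subspace of codimension at most $C\tau^{1-d}$. Hence $\sigma_j^2\le C\tau/\ell$ for $j>C\tau^{1-d}$. Taking $\tau$ of order $\max\{\ell,j^{-1/(d-1)}\}$ and using \eqref{eq:sv} completes the proof.
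\end{proof}

\subsection{Consequences for the saddle point systems}
The bounds carry over to the four preconditioners of \cite{PSS}. Every $\lambda_j$ is an eigenvalue for both indefinite preconditioners. The block diagonal preconditioner for the augmented system has the eigenvalues $\frac12(1\pm\sqrt{1+4\lambda_j})$. For the reduced system, symmetric block diagonal preconditioning produces the $(2,2)$ block $-T^TT$. By interlacing, the $j$th smallest eigenvalue is then at most $-\sigma_j^2\le-(\lambda_j-2)/3$.

Replacing $\Sh$ by a spectrally equivalent matrix changes the $\lambda_j$ only by bounded factors. A correction of low rank cannot restore robustness either.

\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem~\ref{thm:count}, let $P$ be symmetric positive definite with $\operatorname{rank}(P-\Sh)\le m$. Then $\cond(P^{-1}\Sc)\ge c\,\ell^{-1}(m+1)^{-1/(d-1)}$.
\end{corollary}
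\begin{proof}
We may assume that $\ell$ is small and $m<c\ell^{1-d}$, since otherwise the claim is trivial. Then more than $m$ nodes lie outside $\I$. The matrices $P$ and $\Sh$ agree on a subspace of codimension at most $m$. This subspace contains a vector with Rayleigh quotient at least $\lambda_{m+1}$. It also contains a nonzero vector vanishing on $\I$, whose quotient is one.
\end{proof}

A common Krylov estimate charges one step for each of $m$ outliers and $\sqrt{\lambda_{m+1}}$ steps for the rest. By Theorem~\ref{thm:count} this total is at least $c\ell^{-(d-1)/(2d-1)}$. For $h\le\alpha^{1/4}$ the rates are $\alpha^{-1/12}$ in two dimensions and $\alpha^{-1/10}$ in three. Between $\alpha=10^{-2}$ and $10^{-6}$ they amount to factors of about $2.2$ and $2.5$. The average {\sc gmres} counts in \cite{PSS} on the finest Poisson grids grow from $12.0$ to $28.8$ and from $11.0$ to $31.7$, that is, by factors of $2.4$ and $2.9$. We offer this comparison as an observation only.

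\section{Inactive sets at the solution}\label{sec:data}
From now on $\I$ is the inactive set at the solution of \eqref{eq:pb}. By Proposition~\ref{prop:int} it is $\rho$-interior, with $\rho$ independent of $\alpha$ and $h$ for bounded data. We need one more lower bound, suited to sets of small volume.

\begin{lemma}\label{lem:cap}
For any grid function $f$ and any $z$ supported in $\I$,
\[
(z,f)^2\le\sigma_1\,\|Lf\|\,\|\Pi_\I f\|\,\bigl(\sqrt\alpha\|z\|^2+(z,L^{-1}z)\bigr).
\]
\end{lemma}
\begin{proof}
The vector $v=TLf$ is supported in $\I$, and $H^{-1}Lf=f-L^{-1}v$. Hence $(\sqrt\alpha+L^{-1})v=f$ on $\I$. The Cauchy--Schwarz inequality for $\sqrt\alpha+L^{-1}$ gives $(z,f)^2\le(v,f)\,(z,(\sqrt\alpha+L^{-1})z)$. Finally, $(v,f)\le\sigma_1\|Lf\|\|\Pi_\I f\|$.
\end{proof}

\subsection{Sparsity alone}
The optimal control vanishes exactly when $\beta\ge\|L^{-1}y_d\|_\infty$ \cite{Sta09}. The next theorem applies on every mesh whenever $\beta$ is below this threshold by a fixed margin. The energy bound in its proof is related to the regularity of measure-valued controls for bounded targets found by Pieper and Vexler \cite{PV13}.

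\begin{theorem}\label{thm:nobox}
Let $\|y_d\|_\infty\le B$ and $\|L^{-1}y_d\|_\infty\ge\beta+\varepsilon$ with $\varepsilon>0$. Suppose that the solution satisfies $a<u<b$, as it does for infinite bounds. Then
\[
\lambda_1\ge c\,\max\Bigl\{\ell^{-1},\ \frac{n}{\#\{u\ne0\}}\Bigr\},\qquad c=c(d,\beta,B,\varepsilon)>0 .
\]
\end{theorem}
\begin{proof}
Here $\I=\{u\ne0\}$ and $\|Lp\|\le B$. We first show that $\|u\|_1\ge c$. By \eqref{eq:emb} and duality, $\|p-L^{-1}y_d\|_\infty=\|L^{-2}u\|_\infty\le C\|u\|_1$. If the right side exceeds $\varepsilon/2$, we are done. Otherwise \eqref{eq:emb} gives $|p|\ge\beta+\varepsilon/4$ on a set of volume at least $c$, and $|u|\ge\varepsilon/4$ there.

The function $\phi$ is nondecreasing, has Lipschitz constant $1/\alpha$, and vanishes at zero. Summing over edges therefore gives $\alpha(u,Lu)\le(u,Lp)$. With \eqref{eq:kkt},
\[
2\sqrt\alpha\|u\|^2\le\alpha(u,Lu)+(u,L^{-1}u)\le(u,y_d)\le B\|u\|_1 .
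\]
We apply Lemma~\ref{lem:cap} with $z=u$ and $f=p$. Since $(u,p)\ge\beta\|u\|_1$ and $\|\Pi_\I p\|\le C|\I|^{1/2}$, we get $\sigma_1^2\ge c/|\I|$. This proves the second bound. Proposition~\ref{prop:upper} now forces $|\I|\ge c\sqrt\alpha$. Thus $|\I|/\alpha\ge c/\ell$, and Theorem~\ref{thm:main} proves the first bound.
\end{proof}

With neither sparsity nor bounds the condition number is at most two \cite{PW12}. Theorem~\ref{thm:nobox} shows that the $\rm L^1$-term alone destroys this robustness, and that the lower bound grows as the control becomes sparser.

\subsection{Sparsity and box constraints}
Let $a$ and $b$ be finite, and let $y_d$ consist of the nodal values of a fixed function ${\rm y}_d$ that is bounded and almost everywhere continuous. Let $\ua,\pa$ be the optimal control and adjoint of the continuous problem, and $\ub,\pb$ those for $\alpha=0$. They are unique because the solution operator $(-\Delta)^{-1}$ is injective. The control $\ub$ equals $b$, $0$ or $a$ where $\pb>\beta$, $|\pb|<\beta$ or $\pb<-\beta$, respectively. It is \emph{bang-off-bang} if it takes only these three values almost everywhere. Subtracting the optimality systems gives
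\begin{equation}\label{eq:weak}
\int_\Omega\Delta(\pa-\pb)\,\Delta z+\int_\Omega(\phi(\pa)-\ub)\,z=0\qquad\text{for all }z\in H^2(\Omega)\cap H^1_0(\Omega).
\end{equation}
On this space $\|\Delta z\|_{L^2}$ is equivalent to the $H^2$-norm. Since $\phi$ is monotone, \eqref{eq:weak} determines $\pa$.

For fixed $\alpha>0$ we have
\begin{equation}\label{eq:hconv}
\max_{\Omega_h}|p-\pa|\to0\qquad(h\to0).
\end{equation}
To see this, note that $L^{-1}f\to(-\Delta)^{-1}f$ uniformly for sine polynomials $f$. By \eqref{eq:emb} and density, the same holds for all Riemann integrable $f$. Hence $\tilde p=L^{-1}(y_d-L^{-1}\ua)$ tends uniformly to $\pa$. Its residual in the equation $L^2p+\phi(p)=Ly_d$ is $\phi(\tilde p)-\phi(\pa)$, which tends to zero. Monotonicity gives $\|L(p-\tilde p)\|\to0$, and \eqref{eq:hconv} follows.

We say that an estimate holds \emph{on fine meshes} if it holds for all sufficiently small $\alpha$ and all $h\le h_0(\alpha)$, with constants depending only on the data.

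\begin{theorem}\label{thm:box}
i) If $\ub$ is not bang-off-bang, then on fine meshes
\[
\lambda_j\ge c\bigl(1+\alpha^{-1/4}j^{-1/(d-1)}\bigr)\ \text{ for all }j,\qquad \cond(\Sh_D^{-1}\Sc)\ge c\,\alpha^{-1/4}
\]
for every diagonal $D\ge0$ that vanishes outside $\I$.

ii) If $\operatorname{meas}\{\,||\pb|-\beta|\le s\}\le Cs$ for all $s>0$, then $\lambda_1\le C$ on fine meshes.
\end{theorem}
\begin{proof}
i) Comparing costs shows that $\|\ua\|_{L^2}\le\|\ub\|_{L^2}$ and that every weak limit point of $\ua$ is optimal for $\alpha=0$. Hence $\ua\to\ub$ in $L^2$. For small $\alpha$, the open set $\{\ua\notin\{a,0,b\}\}$ therefore has measure at least some fixed $2\vartheta>0$. By \eqref{eq:hconv}, $|\I|\ge\vartheta$ for small $h$. Theorems~\ref{thm:main} and \ref{thm:count} apply.

ii) The function $\phi(\pb)-\ub$ is bounded and vanishes unless $\beta\le|\pb|\le\beta+\alpha(b-a)$. Its $L^1$-norm is thus at most $C\alpha$. Testing \eqref{eq:weak} with $\pa-\pb$ and using monotonicity gives $\|\pa-\pb\|_{L^\infty}\le C\alpha$. For small $h$, the set $\I$ lies in the compact set $\{\,||\pb|-\beta|\le C\alpha\}$, so $|\I|\le C\alpha$. Proposition~\ref{prop:upper} completes the proof.
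\end{proof}

The measure condition in ii), and the regularization estimate derived from it, are standard in bang-bang control; see \cite{WW11}.

\subsection{Two examples}
We finish by showing that the rate in Theorem~\ref{thm:box} i) is exact for some fixed data, and that a bang-off-bang limit is not by itself sufficient for robustness.

\begin{theorem}\label{thm:ex}
For $d=2,3$ there are data as in the preceding subsection with each of the following properties on fine meshes.

i) The limit control is not bang-off-bang, and $\lambda_j\le C(1+\alpha^{-1/4}j^{-1/(d-1)})$ for all $j$.

ii) The limit control is bang-off-bang, and $c\alpha^{-1/2}\le\lambda_1\le C\alpha^{-1/2}$.
\end{theorem}
\begin{proof}
Take $\beta=1$ and $a=-b$, with $b\le1$ small and fixed. We may assume $\ell=\alpha^{1/4}$. Let $\delta=|x-x_c|-\frac14$ be the signed distance to $\partial K$. In both cases we choose $\pb\in C^{1,1}$ with compact support in $\Omega$, smooth off $\partial K$, and with $0\le\pb<1$ outside $K$. We prescribe $\ub$ so that the optimality conditions for $\alpha=0$ hold with
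\[
{\rm y}_d=-\Delta\pb+(-\Delta)^{-1}\ub .
\]
Let $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, equal one near $K$. Substituting $\pa=\pb+\alpha b(\chi/2+e)$ turns \eqref{eq:weak} into
\begin{equation}\label{eq:e}
\alpha\int_\Omega\Delta(e+\chi/2)\,\Delta z+\int_\Omega F(e)\,z=0,\qquad
F(e)=\frac{\phi(\pb+\alpha b(\chi/2+e))-\ub}{b}.
\end{equation}
The function $F$ is pointwise nondecreasing in $e$. Put $\tau=\sqrt{\alpha b}$.

i) Let $\pb=1$ on $K$, $\pb=1-\delta^2$ for small $\delta>0$, and $\ub=\frac b2\one_K$. On $K$ we have $F(e)=e$ as long as $|e|\le\frac12$. Let $e$ solve the strongly monotone equation obtained from \eqref{eq:e} by setting $F(e)=e$ on $K$ for all values of $e$. Outside $K$ we have $F(e)e\ge F(0)e$, where $0\le F(0)\le\frac12$ vanishes for $\delta\ge\tau$. Testing with $e$ gives
\[
E:=\alpha\|\Delta e\|_{L^2}^2+\|e\|_{L^2(K)}^2\le C\ell^2\sqrt E+\int_{0<\delta<\tau}|e| .
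\]
The interpolation and trace inequalities on the ball give
\[
\ell^d\|e\|_{L^\infty(K)}^2+\ell\|e\|_{L^2(\partial K)}^2\le CE .
\]
Integrating along radii and using the traces of $\nabla e$ on spheres, we get
\[
\int_{0<\delta<\tau}|e|\le C\tau\|e\|_{L^2(\partial K)}+C\tau^2\|e\|_{H^2}\le C\sqrt b\,\ell^{3/2}\sqrt E .
\]
Hence $E\le C(\ell+b)\ell^3$. For small $b$ and $\alpha$ this implies $|e|<\frac12$ on $K$, so $e$ solves \eqref{eq:e} itself. Thus $1<\pa<1+\alpha b$ on $K$. Moreover $\|\pa-\pb\|_{L^\infty}\le C\ell^{7/2}$, so $|\pa|<1$ where $\delta\ge\ell$. By \eqref{eq:hconv}, Theorem~\ref{thm:ball} applies for small $h$.

ii) Let $\pb=1-\delta|\delta|$ near $\partial K$, $\pb>1$ inside $K$, and $\ub=b\one_K$. Now $F(0)$ is a bounded odd function of $\delta$, supported in $|\delta|\le\tau$. Its leading contribution cancels in the radial integration, so $|\int F(0)e|\le C\tau^2\|e\|_{H^2}$. Testing \eqref{eq:e} with $e$ gives $\|e\|_{H^2}\le C$. In particular, $e$ is bounded and H\"older continuous, uniformly in $\alpha$. Near $\partial K$,
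\[
\frac{\pa-1}{\alpha b}=\frac12+e-\frac{\delta|\delta|}{\alpha b}.
\]
On each ray from $x_c$, this expression equals $\frac12$ at some point with $|\delta|\le C\sqrt\alpha$. It stays in $(\frac14,\frac34)$ on a segment of length $c\sqrt\alpha$ around that point. By \eqref{eq:hconv}, for small $h$,
\[
\I\subset\Sigma=\{|\delta|\le C\sqrt\alpha\},\qquad |\I|\ge c\sqrt\alpha .
\]
Single-layer potentials of spheres are bounded, so $(-\Delta)^{-1}\one_\Sigma\le C\sqrt\alpha$. Hence $L^{-1}\one_\I\le L^{-1}\one_\Sigma\le C\sqrt\alpha$ for small $h$. Lemma~\ref{lem:cap} with $z=\one_\I$ and $f=\chi$ gives $\sigma_1^2\ge c|\I|/\alpha\ge c\alpha^{-1/2}$. The upper bound follows from Proposition~\ref{prop:upper}.
\end{proof}

\section{Conclusions}
For the finite difference Poisson problem with an $\rm L^1$-term and bounded data, the volume of the inactive set decides whether the factorized Schur complement approximation is robust. As $\alpha,h\to0$, it is robust exactly when this volume is $O(\alpha)$. If the volume stays bounded below, then no shape of the set and no nonnegative weights on it give a condition number of smaller order than $\min\{\alpha^{-1/4},h^{-1}\}$. A robust method in that regime must therefore modify the factor on the active set as well, or use a different form of approximation.

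We have not quantified the mesh threshold $h_0(\alpha)$ in Theorems~\ref{thm:box} and \ref{thm:ex}. The extension to the stabilized convection-diffusion discretization of \cite{PSS} is also open, since our proofs use the discrete maximum principle and translation invariance.

\end{document}
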